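# Beyond Known Axes: Convex and Spectral Methods for Learning Mixtures of Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider clustering a mixture of $T$ heavy-tailed distributions on $\mathbf R^n$ whose coordinates are independent in some *unknown* basis. The algorithms of [DHKS05, CR08] have to be given this basis. The difficulty is that a typical sample may take arbitrarily large values in a constant fraction of its hidden coordinates, and these values spill into every observed coordinate.

Our main contribution is an embedding that clips the hidden coordinates without finding them. It projects the data onto an explicit rotation-invariant convex set. Combined with a singular value decomposition, it clusters all but a $\delta$ fraction of the samples in polynomial time, under an unknown rotation, at separation $O(R\sqrt{T/\delta})$. Here $R$ bounds a quantile of the noise. The level of that quantile depends on $T$, $\delta$ and the aspect ratio of the medians, but not on $n$. We assume no moments and no distance from Gaussianity.

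When the tails are at least as heavy as some power law, we can allow any invertible linear map, and we recover the full guarantee of [CR08] in polynomial time.

## 1 Introduction

Algorithms for clustering Gaussian mixtures, such as those of [VW02, KSV05, AM05], are indifferent to the basis in which the data is written. Algorithms for heavy-tailed mixtures are not. Dasgupta, Hopcroft, Kleinberg and Sandler [DHKS05] showed that a mixture of symmetric product distributions can be clustered under a quantile bound alone, at a separation independent of the dimension. Chaudhuri and Rao [CR08] achieved a comparable separation in polynomial time, by applying bounded functions to the coordinates one at a time. Both results require the observed coordinates to be the independent ones.

In this paper we ask what happens when the axes are unknown. The following example shows the obstacle. Take two components with independent standard Cauchy coordinates, whose medians differ by $\Delta/\sqrt n$ in each hidden coordinate. Along a direction $v$, the noise has scale $\|v\|_1$ and the medians differ by at most $\Delta\|v\|_1/\sqrt n$. So no linear projection separates the components until $\Delta$ is of order $\sqrt n$. Clipping the hidden coordinates makes a constant $\Delta$ sufficient, but this seems to require the axes.

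One could try to learn the axes first, by independent component analysis (ICA). There are three problems. The coordinates of a mixture are not independent, so the clusters bias the estimate. Some hidden coordinates may be Gaussian, and then their axes are not identifiable. Finally, a small error in an axis is multiplied by outliers of arbitrary size.

We give two algorithms. The first handles an unknown rotation, and assumes nothing about the tails beyond one quantile. Its separation has the same form, $R\sqrt{T/\delta}$, as that of the exponential-time algorithm of [DHKS05] for known axes. In the example above, a constant $\Delta$ suffices for any constant error rate. We need a higher quantile than [DHKS05, CR08] do, and we show that a higher quantile is necessary.

The second algorithm handles an unknown invertible linear map, provided that each coordinate has a tail reaching well beyond the medians. It reduces the problem to the one with known axes. Thus affine-invariant clustering of power-law product mixtures takes time polynomial in both $n$ and $T$. For Gaussian mixtures with a common unknown covariance, there is a superpolynomial statistical query lower bound [DKKLP25].

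### Our Techniques

Clipping along known axes is a Euclidean projection onto a cube. A softer version projects each coordinate of the data onto the set where $(|y|-1)_+^4$ has sample average at most one. Since we do not know the axes, we impose this constraint in *every* direction, and we require a sum-of-squares proof of it. The resulting set is convex, tractable and rotation-invariant.

We show that the additional constraints are essentially redundant. If each hidden coordinate is usually small, then the data clipped along the hidden axes satisfies all of them, after a slight change to its small entries. For the changed data, the two projections are therefore exactly equal, however large the outliers are. Projection onto a convex set does not increase distances, so the change has little effect.

For a general linear map, a convex program first makes the hidden axes orthogonal. We then locate them by repeated spectral splitting. Last, we remove the remaining error at a geometric rate, using trimmed means of ratios.

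## 2 Related Work

### Heavy-Tailed Mixtures

The closest works are [DHKS05, CR08], from which we take the model and the use of medians and radii. Mixtures with bounded covariances can be clustered in any basis [DKLP23], but the separation then scales with a standard deviation, which may be infinite here. Kalavasis, Kothari, Li and Zampetakis [KKLZ26] allow infinite variance, for translates of a known distribution with a slowly decaying Fourier transform. Zhu and Hunter [ZH15] propose an iterative method for fitting mixtures of ICA models. We know of no earlier polynomial-time guarantee for heavy-tailed product mixtures with unknown axes, even for $T=2$.

### Other Mixture Models

For light tails, separation can be reduced using certified moment bounds [HL18, KSS18] or implicit moment tensors [LL22, DK24]. Some results of [LL22, DK24] restrict the aspect ratio of the centers, as our Theorem 2 does. Affine-invariant clustering of Gaussians is studied in [BV08, BS23]. For uniform weights and a common covariance, statistical query algorithms need complexity $n^{\Omega(\log T)}$ even to distinguish the mixture from a single Gaussian [DKKLP25].

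### Finding Hidden Axes

Anderson, Goyal, Nandi and Rademacher [AGNR15, AGNR17] solve ICA for a single heavy-tailed product distribution. They need non-Gaussian coordinates, and either a moment of order above one or an orthogonal mixing matrix. From them we borrow the rescaling of samples along rays and the use of sign symmetry for orthogonalization. Chen and Bickel [CB05] observed that the sample covariance remains useful without moments.

Our convex set is a relaxation of the dual ball of a factorization norm of the kind studied in [BMP08]. Sum-of-squares bounds on the fourth moments of sparse vectors appear in dictionary learning [BKS15, MSS16]. Our use of an exact certificate follows the pattern of robust PCA [CLMW11]. In Section 5 we use Lewis's position [Lew78], fourth-order eigenmatrices [CS93], and recursive splitting at the widest spectral gap [VX15].

## 3 A Summary of our Results

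**Mixture with Hidden Axes.** A label $I\in\{1,\dots,T\}$ equals $i$ with probability $w_i\ge w$. The hidden sample is $S=m_I+Z$. Given $I$, the coordinates $Z_f$ are independent and symmetric about zero, and their laws may depend on both $I$ and $f$. We call $m_i$ the median of component $i$. We observe $X=AS$, where $A$ is an unknown invertible matrix.

**Radius.** The mixture has $\beta$-radius at most $R$ if $\Pr[|Z_f|\le R\mid I=i]\ge\beta$ for all $i$ and $f$.

**Effective Distance.** As in [CR08], $d_R(x,y)^2=\sum_f\min(R^2,(x_f-y_f)^2)$.

**Notation.** We index components by $i,j$, coordinates by $f,g,h$, and samples by $t$. We write $\hat{\mathbf E}$ for a sample average and $\mathbf E_i$ for expectation given $I=i$. A data matrix $Y$ with columns $y_t$ has norms $\|Y\|^2=\hat{\mathbf E}\|y\|^2$ and $\|Y\|_{\rm op}^2=\max_{\|v\|=1}\hat{\mathbf E}\langle v,y\rangle^2$. For a random variable, $\|\cdot\|_r$ is the $L_r$ norm. The letters $C,c$ denote positive constants whose values may change.

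Algorithms are given the numerical parameters in the statements. We describe them in exact arithmetic, and running times may depend polynomially on the bit length of the data.

### 3.1 Our Results

Our embedding replaces arbitrary heavy-tailed noise by noise of small covariance.

**Theorem 1** *Let $A$ be orthogonal, and let the mixture have $(1-\eta)$-radius at most $R$, where $\eta>0$ is below an absolute constant. Let $D\ge\max(R,\max_i\|m_i\|)$. Using $\mathrm{poly}(n,1/w,1/\eta,1/\gamma)$ samples and polynomial time, the embedding of Figure 1 maps its input samples to points $\hat y_t=Am_{I_t}+q_t+e_t$. With probability $1-\gamma$,*
$$\|q\|_{\rm op}^2\le C(R^2+\sqrt\eta\,D^2),\qquad \|e\|^2\le C\eta D^2 .$$

A singular value decomposition then yields a clustering.

**Theorem 2** *Let $A$ be orthogonal, let $\Delta\le\|m_i-m_j\|\le\rho\Delta$ for all $i\ne j$, and let $0<\delta\le w/3$. Suppose that the $(1-\eta)$-radius is at most $R$, where*
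$$\eta=\Big(\frac{c\,\delta}{T\rho^2}\Big)^2\qquad\text{and}\qquad \Delta\ge CR\sqrt{T/\delta}.$$
*Then, with probability $1-\gamma$, Algorithm* CLIP-SVD *clusters all but a $\delta$ fraction of its input samples correctly. It uses $\mathrm{poly}(n,\rho,1/\delta,1/\gamma)$ samples and polynomial time.*

For general $A$, we fix the scale of the hidden coordinates by taking the columns of $A$ to be unit vectors.

**Theorem 3** *Fix an even $r\ge4$. Let $A$ have unit columns, let the $\frac34$-radius be at most $B$, and let $\|m_i\|_\infty\le B$ for all $i$. Let $0<\varepsilon<1/2$ and $H=B(n/(w\varepsilon))^{C_r}$, for a suitable constant $C_r$. Suppose that for each $f$ there is a $t_f>0$ with*
$$\Pr[|Z_f|\ge t_f]\ge\max\big(p,\,(H/t_f)^r\big).\tag{1}$$
*Then Algorithm* UNMIX *uses $(n/(w\varepsilon p))^{O_r(1)}$ samples and outputs a matrix $W$. With probability $1-\varepsilon$, there are a signed permutation $\Pi$ and a diagonal $\Lambda$ with entries in $[\frac12,2]$ such that a fresh sample satisfies*
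$$\Pr[\|WX-\Pi\Lambda S\|_\infty>\varepsilon B]\le\varepsilon .$$
*The running time is polynomial in the number of samples and in a given bound $b\ge1$ on $\log_2(\|S\|_\infty/B)$ over those samples.*

Condition (1) only bounds the tails from below. It holds for power laws, and also when a constant fraction of the entries are sufficiently large gross errors.

**Theorem 4** *Fix $\alpha>0$ and $0<c_1\le1$. Let $A$ have unit columns, let the $\frac34$-radius be at most $R$, and let $\|m_i\|_\infty\le B$, where $B\ge R$. Suppose that $\Pr[|Z_f|\ge t]\ge c_1(R/t)^\alpha$ for all $f$ and all $t\ge R$, and that for $i\neq j$,*
$$d_R(m_i,m_j)\ge CR\Big(w_i^{-1/2}+w_j^{-1/2}+\sqrt{T\log(nT/\delta)}\Big).\tag{2}$$
*Then $\tilde O(n^{3/2}T/w)$ samples can all be clustered correctly with probability $1-2\delta-1/n$. The algorithm uses $\mathrm{poly}(n,1/w,B/R,1/\delta)$ further samples, and time polynomial in their number and in $b$.*

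### 3.2 Discussions

**The Quantile.** Theorem 2 is false with the $\frac34$-radius. Let $\ell,\ell'$ be independent, each equal to $\pm1$ with probability $\eta/2$ apiece and to $0$ otherwise, where $\eta\le1/4$. For orthonormal $u,u'$, put $X=\Delta(\ell u+\ell'u')$.

We may regard $\ell$ as the label and $\ell'$ as noise along a hidden axis $u'$. The other axes can be chosen so that $u$ has equal coordinates along them. This mixture has $(1-\eta)$-radius zero, $\rho=2$, and $w=\eta/2$. It also satisfies (2) with $R=\Delta/\sqrt{n-1}$ when $n$ is large. Exchanging $\ell$ and $\ell'$ gives an equally valid description whose label is independent of the first. No algorithm can recover both labels, so a theorem with no condition on the tails needs $\eta<2w$.

**Symmetry.** If the components are translates of one product distribution, Theorem 2 holds without symmetry, because its algorithm uses only differences of samples.

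**Limitations.** We do not know whether $\eta$ must depend on $\rho$ in Theorem 2. All components must share their hidden axes. We have not optimized the degrees of the polynomials.

## 4 Embedding Distributions with Unknown Axes

The embedding is a composition of two maps. The first shortens a few extreme samples, so that no single sample dominates a hidden coordinate. The second does the clipping.

### 4.1 Truncating Along Rays

Draw a pilot sample $x_1,\dots,x_{N_0}$. For a parameter $\lambda\ge0$, define
$$G=\lambda\,\mathrm{Id}+\sum_tx_tx_t^\top,\qquad \|x\|_G=\sqrt{x^\top G^{-1}x},\qquad \Theta(x)=\frac{x}{\max(1,\|x\|_G)} .$$
This construction commutes with orthogonal maps, and with all invertible maps if $\lambda=0$. We therefore analyze it in hidden coordinates. The next lemma says that $\Theta$ acts almost like a truncation of each hidden coordinate at its own, very high, level.

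**Lemma 5** *Let $\|m_i\|_\infty\le B$ for all $i$. Assume either that $A$ is orthogonal, $B=p=1$ and $\lambda=N_0$, or that $\lambda=0$ and $\Pr[|Z_f|\ge B]\ge p$ for all $f$. There is a $K=\mathrm{poly}(n,1/w,1/p,1/\gamma)$ such that, for $N_0\ge K$, the following holds with probability $1-\gamma$ over the pilot sample.*

*There are levels $0<M_f\le\sqrt{G_{ff}}$ such that, for a fresh sample with*
$$a=\max(1,\|S\|_G),\qquad a_f=\max(1,|Z_f|/M_f),\qquad \xi_f=Z_f/a_f,$$

1. *$|a_f/a-1|\le\epsilon_f\le5/\sqrt p$, where $\epsilon_f$ is independent of $Z_f$ given $I$, and $\mathbf E_i\epsilon_f^2\le K/N_0$ for all $i$;*
2. *the event $\mathcal B=\{a>1\text{ or }\xi\ne Z\}$ has probability at most $K/N_0$ given any label;*
3. *$M_f^2\le K(\lambda+N_0\mathbf E\xi_f^2)$.*

**Proof:** Let $V_f=\lambda+\sum_tZ_{tf}^2$. By Chernoff bounds, with high probability each component has at least $N'=wN_0/2$ pilot samples, and $V_f\ge pN_0B^2/2$. Then $G_{ff}\le2V_f+2N_0B^2\le6V_f/p$.

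Condition on the pilot labels. Let $\mathbf Z$ be the $n\times N_0$ noise matrix, and let $P$ project onto the vectors in $\mathbf R^{N_0}$ that are constant on each cluster. Then $G\succeq\lambda\,\mathrm{Id}+\mathbf Z(\mathrm{Id}-P)\mathbf Z^\top$.

Let $\bar z_f$ be row $f$ of $\mathbf Z$ divided by $\sqrt{V_f}$. These rows are independent and have length at most one. Their laws are invariant under sign changes and under permutations within clusters. Hence each entry has second moment at most $1/N'$, and
$$\mathbf E\langle\bar z_f,\bar z_g\rangle^2\le1/N'\quad(f\ne g),\qquad \mathbf E\|P\bar z_f\|^2\le1/N'.$$
By Markov's inequality, $G\succeq\frac12\mathrm{diag}(V_f)$ with high probability. Put $M_f=(G^{-1})_{ff}^{-1/2}$, so that $V_f/2\le M_f^2\le G_{ff}$.

Let $h_f(u)=\mathbf E\min(Z_f^2/u,1)$ and $\gamma'=\gamma/(8n)$. The fresh sample is exchangeable with the pilot samples, and $\min(x,1)\le2x/(1+x)$. So $\mathbf Eh_f(V_f)\le2/N_0$, and $h_f(V_f)\le2/(\gamma'N_0)$ except with probability $\gamma'$.

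In the other direction, $\Pr[V_f-\lambda\ge u]\le N_0h_f(u)$ for every $u>0$. The function $h_f$ is continuous and nonincreasing. So, except with probability $\gamma'$, either $V_f=\lambda$ or $h_f(V_f-\lambda)\ge\gamma'/N_0$. Thus either $V_f\le2\lambda$ or $h_f(V_f)\ge\gamma'/(2N_0)$. Since $\mathbf E\xi_f^2\ge V_fh_f(V_f)/2$, part 3 follows.

Let $\rho_f$ be the $G$-norm of the vector obtained from $S$ by replacing $Z_f$ with $0$. The triangle inequality gives $|a-a_f|\le\rho_f$, so $|a_f/a-1|\le\rho_f$. Also $|Z_f|\le B+\sqrt{G_{ff}}\|S\|_G$, so
$$a_f/a\le\max\big(1,(B+\sqrt{G_{ff}})/M_f\big)\le5/\sqrt p .$$
Take $\epsilon_f=\min(\rho_f,5/\sqrt p)$. Each of $\rho_f^2$, $\|S\|_G^2$ and $Z_f^2/M_f^2$ is at most $Q=4\sum_g(B^2+Z_g^2)/V_g$. Moreover,
$$\mathbf E_i\min(Q,1)\le\frac1w\Big(\frac{8n}{pN_0}+\frac{8n}{\gamma'N_0}\Big).$$
Parts 1 and 2 follow. □

### 4.2 Clipping by Projection

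For polynomials in $v\in\mathbf R^n$, write $P\sqsubseteq Q$ if $Q-P$ agrees on the unit sphere with a sum of squares of polynomials of degree at most $12$. Every certificate below stays within this degree.

Let $\mathcal C$ be the set of $n\times N$ matrices $Y$ for which there are $n\times n^2$ matrices $H_1,\dots,H_N$, each of spectral norm at most one, such that
$$\frac1N\sum_t\big(\langle v,y_t\rangle-\langle v,H_t(v\otimes v)\rangle\big)^4\sqsubseteq1 .\tag{3}$$
The cubic term is at most one in absolute value on the sphere. It plays the role of the clipped value of $\langle v,y_t\rangle$.

**Lemma 6** *The set $\mathcal C$ is convex and rotation-invariant. The Euclidean projection $\Pi_{\mathcal C}$ onto it can be computed to any accuracy in polynomial time.*

**Proof:** Invariance is clear. For $0\le s\le1$, the binary form $sP^4+(1-s)Q^4-(sP+(1-s)Q)^4$ is nonnegative, so it is a sum of squares. Hence the set of $(Y,H)$ satisfying (3) is convex. It is bounded, since $\|y_t\|\le1+N^{1/4}$, and it contains a ball of inverse polynomial radius about zero.

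Condition (3) is tested by a semidefinite program. If it fails, the dual program gives a linear functional that is nonnegative on squares and is larger on the left side of (3) than on the right. Its value on the left side is a convex function of $(Y,H)$, whose gradient gives a separating hyperplane. The ellipsoid method [GLS88] applies. □

We compare $\Pi_{\mathcal C}$ with clipping along the axes. Let $\mathrm{soft}(y)=\mathrm{sgn}(y)(|y|-1)_+$. Let $\mathcal C_0$ be the set of matrices whose every row satisfies $\hat{\mathbf E}\,\mathrm{soft}(y_f)^4\le1$. Evaluating (3) at the coordinate vectors shows that $\mathcal C\subseteq\mathcal C_0$.

By Lagrange duality, a matrix $y\in\mathcal C_0$ is the projection of $z$ onto $\mathcal C_0$ exactly when
$$z_f=y_f+\mu_f\,\mathrm{soft}(y_f)^3\quad\text{entrywise},\tag{4}$$
with multipliers $\mu_f\ge0$ that vanish on rows whose constraint is slack. Thus $y_f=\phi_f(z_f)$, where $\phi_f$ is odd, increasing, concave on $[0,\infty)$, and the identity on $[-1,1]$. Concavity gives
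$$|\phi_f(sx)-\phi_f(x)|\le|s-1|\,|\phi_f(x)|\qquad(s\ge0).\tag{5}$$

**Lemma 7** *Let $y$ be the projection of $z$ onto $\mathcal C_0$. Let the matrix $d$ have entries in $[-\frac12,\frac12]$ that vanish wherever $|z|>\frac12$. If $y+d\in\mathcal C$, then for every matrix $L$,*
$$\|\Pi_{\mathcal C}(z+L)-(y+L)\|\le2\|L-d\|.$$

**Proof:** Adding $d$ to both $z$ and $y$ leaves $\mathrm{soft}(y)$ unchanged and preserves (4). So $y+d$ is the point of $\mathcal C_0$ nearest to $z+d$. It lies in the smaller set $\mathcal C$, so it equals $\Pi_{\mathcal C}(z+d)$. The claim follows because $\Pi_{\mathcal C}$ is $1$-Lipschitz. □

For clipped data, (3) can be tight at the hidden axes. Away from them we will have slack proportional to
$$\sigma(v)=\sum_{f\ne g}v_f^2v_g^2,$$
which equals $1-\sum_fv_f^4$ on the sphere. The next lemma describes the errors that this slack can absorb. We write $\mathbf e_f$ for the coordinate vectors.

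**Lemma 8** *Let $\mathcal A$ be a set of coordinates. Let $E$ be an even polynomial of degree at most $12$, with coefficients of absolute value at most $\zeta$. Suppose that $E(\mathbf e_f)=0$ and $\partial_gE(\mathbf e_f)=0$ for all $f\in\mathcal A$ and $g\ne f$. Then*
$$E\sqsubseteq C\zeta n^C\Big(\sigma+\sum_{f\notin\mathcal A}v_f^4\Big).$$

**Proof:** Make $E$ homogeneous of degree $12$ by multiplying its terms by powers of $\|v\|^2$. This preserves the vanishing conditions. They now say that the monomials $v_f^{12}$ and $v_f^{11}v_g$ are absent for $f\in\mathcal A$.

Call a quadratic monomial *good* if it is $v_fv_g$ with $f\ne g$, or $v_f^2$ with $f\notin\mathcal A$. Each remaining monomial factors as $qq'm$ with $q,q'$ good. Indeed, if all its exponents are at most $10$, it contains two disjoint pairs of distinct indices. Otherwise it is divisible by $v_f^4$ for some $f\notin\mathcal A$. Finally,
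$$\pm2qq'm\sqsubseteq q^2+q'^2m^2\sqsubseteq q^2+q'^2 ,$$
and we sum over the monomials. □

### 4.3 Combining the Two Maps

> **EMBED**$(x_1,\dots,x_N)$
>
> 1. Multiply all data, including the pilot sample, by $c_0/D$, where $c_0$ is a small absolute constant.
> 2. Build $\Theta$ from the pilot sample, with $\lambda=N_0$.
> 3. Project the matrix with columns $\Theta(x_t)$ onto $\mathcal C$. Return its columns multiplied by $D/c_0$.

*Figure 1: The Embedding*

We now prove Theorem 1. We work in hidden coordinates after Step 1, so $\|m_i\|\le c_0$ and $R\le c_0$. We assume $\eta\le c_0^4$, and fix a pilot sample satisfying Lemma 5 with failure probability $\gamma/2$.

In this section, $o(1)$ denotes a quantity bounded by $\mathrm{poly}(n,1/w,1/\gamma)N_0^{-c}$. A polynomially large $N_0$ makes it smaller than any inverse polynomial that we need.

The truncated sample is $m_I/a+z$, where $z=Z/a$. Let $y$ be the projection of the sample matrix $z$ onto $\mathcal C_0$. Put
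$$\psi_f=\mathrm{soft}(y_f),\qquad b_f=y_f-\psi_f,\qquad \chi_f=\mathbf 1[|Z_f|\le R],\qquad l_f=\chi_f\,m_{I,f}.$$
Let $\kappa_f=\hat{\mathbf E}\psi_f^4\le1$ and $\mathcal A=\{f:\kappa_f\ge\frac12\}$.

With the functions $\phi_f$ held fixed, the same formulas define random variables on a fresh sample, and $\mathbf E$ refers to these. We define *ideal* versions $y_f^0,\psi_f^0,b_f^0$ by using $\xi_f$ in place of $z_f$. Given the label, the ideal variables are symmetric and are independent across $f$.

The proof has three steps. We compare sample moments with ideal ones. We then correct $l$ to a matrix $d$ for which the axes in $\mathcal A$ are exact critical points of (3). Finally, we verify that $y+d\in\mathcal C$.

**Lemma 9** *For a large enough $N=\mathrm{poly}(n,N_0,1/\gamma)$, the following hold with probability $1-\gamma/2$.*

1. *$|y_f|,|y_f^0|\le C\sqrt{KN_0}$, and $\|y_f^0\|_4\le3$.*
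2. *Take a product of at most four of the variables $y_f,\psi_f,b_f$ and at most four of $\chi_f$, $l_f$, $m_{I,f}$, $\mathrm{sgn}Z_f$, $\mathbf 1_{\mathcal B}$. Its sample average is within $N_0^{-2}$ of its expectation, and within $o(1)$ of the expectation of its ideal version.*

**Proof:** The variables $y_f,\psi_f,b_f$ are nondecreasing functions of $z_f$. A nondecreasing function bounded by one is an average of $\pm1$-valued threshold functions, and products of four thresholds have bounded VC dimension. So, with probability $1-\gamma/2$, uniformly over the multipliers $\mu_f$, each product in part 2 has sampling error at most $N_0^{-6}$ times the product of the suprema of its factors.

By (5) and Lemma 5, $|y_f-y_f^0|\le\epsilon_f|y_f^0|$ with $\epsilon_f\le5$. Conditional independence gives
$$\|y_f-y_f^0\|_k\le o(1)\,\|y_f^0\|_k\qquad(k=2,4).\tag{6}$$

Let $\bar y=\phi_f(M_f)\le M_f$. Then $|y_f^0|\le\bar y$ and $|y_f|\le6\bar y$. Since $\hat{\mathbf E}y_f^2\le4$, we get $\mathbf E(y_f^0)^2\le C+C\bar y^2N_0^{-6}$. Concavity gives $|y_f^0|\ge\bar y|\xi_f|/M_f$. Part 3 of Lemma 5 now yields
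$$\bar y^2\le KN_0\big(1+\mathbf E(y_f^0)^2\big)\le CKN_0(1+\bar y^2N_0^{-6}).$$
Hence $\bar y^2\le CKN_0$, and all the sampling errors are at most $N_0^{-2}$. In particular, $\|y_f\|_4\le2+o(1)$. The remaining claims follow from (6) and Hölder's inequality, since $\psi_f$ and $b_f$ are $1$-Lipschitz functions of $y_f$. □

**Lemma 10** *There is a matrix $d$, supported where $\chi=1$ and entrywise within $o(1)$ of $l$, such that*
$$\hat{\mathbf E}[\psi_f^3(y_g+d_g)]=0\qquad(f\in\mathcal A,\ g\ne f).\tag{7}$$

**Proof:** Fix $g$. We look for a solution of the form
$$d_g=l_g+\chi_g\sum_{h\in\mathcal A\setminus\{g\}}u_h\,\mathrm{sgn}Z_h .$$
For $f\in\mathcal A\setminus\{g\}$, let $\nu_f=\mathbf E|\psi_f^0|^3$. We have $\mathbf E(\psi_f^0)^4\ge\frac12-o(1)$, so Lemma 9 gives $\nu_f\ge c/\sqrt{KN_0}$. We evaluate the coefficients of equation $f$ up to errors $o(1)\nu_f$. Sampling errors are of this order.

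First, we may replace $\psi_f$ by $\psi_f^0$. The two agree outside $\mathcal B$, so
$$|\psi_f^3-(\psi_f^0)^3|\le C\epsilon_f|y_f^0|^3\mathbf 1_{\mathcal B}\le C\epsilon_f|\psi_f^0|^3+C\mathbf 1_{\mathcal B}.$$
In every coefficient, this difference multiplies a variable bounded by $6(1+|y_g^0|)$. The first term then contributes $o(1)\nu_f$, because $\psi_f^0$ is independent of $(\epsilon_f,y_g^0)$ given the label. By Hölder's inequality, the second contributes at most $C(K/N_0)^{3/4}=o(1)\nu_f$.

After this replacement, the coefficient of $u_f$ is $\mathbf E[|\psi_f^0|^3\chi_g]\ge(1-\eta)\nu_f$. Changing the sign of $Z_f$ shows that the coefficients of the other $u_h$ vanish, as does the term containing $l_g$.

It remains to treat $\mathbf E[(\psi_f^0)^3y_g]$. By (5),
$$|y_g-\phi_g(\xi_g/a_f)|\le\big(\epsilon_f+7\cdot\mathbf 1[|Z_g|>M_g]\big)|y_g^0| .$$
Given any label, the right side is independent of $Z_f$ and has mean $o(1)$. Also $\phi_g(\xi_g/a_f)$ does not depend on the sign of $Z_f$. So this term is $o(1)\nu_f$.

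Divide equation $f$ by $\nu_f$. The system then has diagonal entries at least $\frac12$, while its other entries and its right side are $o(1)$. It therefore has a solution with $\sum_h|u_h|=o(1)$. □

**Lemma 11** *For this $d$, we have $y+d\in\mathcal C$.*

**Proof:** For each sample, take $H=\sum_f(b_f+d_f)\,\mathbf e_f(\mathbf e_f\otimes\mathbf e_f)^\top$. Its norm is $\max_f|b_f+d_f|\le1$. Write $k_f=1-v_f^2$, so that $0\sqsubseteq k_f\sqsubseteq1$ and $\sum_fv_f^2k_f=\sigma$ on the sphere. The left side of (3) is
$$P(v)=\hat{\mathbf E}\Big(\sum_fv_f\big(\psi_f+(b_f+d_f)k_f\big)\Big)^4 .$$
Its ideal version is $P^0=\mathbf E(\sum_fF_f+J)^4$, where
$$F_f=v_f(\psi_f^0+b_f^0k_f),\qquad J=\sum_fl_fv_fk_f .$$
The polynomial $J$ does not depend on the signs of the $Z_f$. Averaging over these signs gives
$$P^0=\sum_f\mathbf EF_f^4+3\sum_{f\ne g}\mathbf EF_f^2F_g^2+6\sum_f\mathbf EF_f^2J^2+\mathbf EJ^4 .$$

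We bound these terms in order. Let $\kappa_f^0=\mathbf E(\psi_f^0)^4=\kappa_f+o(1)$. The variables $\psi_f^0$ and $b_f^0$ never have opposite signs, and $\|b_f^0\|_4^4\le R^4+\eta\le2c_0^4$. Expanding and applying Hölder's inequality,
$$\mathbf EF_f^4\sqsubseteq\kappa_f^0v_f^4+Cc_0\,v_f^2k_f .$$

Next, $F_f^2\sqsubseteq(y_f^0)^2v_f^2$. The Cauchy–Schwarz inequality gives
$$\mathbf E_i(y_f^0)^2\le R^2+\sqrt{\eta\,\mathbf E_i(y_f^0)^4}.\tag{8}$$
Hence $\sum_iw_i(\mathbf E_i(y_f^0)^2)^2\le Cc_0^4$. By conditional independence, $\mathbf EF_f^2F_g^2\sqsubseteq Cc_0^4v_f^2v_g^2$ for $f\ne g$.

Finally, $J^2\sqsubseteq(\sum_fl_f^2)(\sum_fv_f^2k_f^2)\sqsubseteq c_0^2\sigma$. So the last two terms together are $\sqsubseteq Cc_0^2\sigma$. For a small enough $c_0$, we conclude that
$$P^0\sqsubseteq\sum_f\kappa_f^0v_f^4+\sigma/2 .$$

Now let $E=P-P^0-\sum_f(\kappa_f-\kappa_f^0)v_f^4$. By Lemmas 9 and 10, its coefficients are $o(1)$. We have $E(\mathbf e_f)=0$ for every $f$. For $f\in\mathcal A$ and $g\ne f$, equation (7) gives
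$$\partial_gP(\mathbf e_f)=4\hat{\mathbf E}[\psi_f^3(y_g+d_g)]=0,$$
and symmetry gives $\partial_gP^0(\mathbf e_f)=0$. Lemma 8 therefore shows that $E\sqsubseteq\frac12(\sigma+\sum_{f\notin\mathcal A}v_f^4)$. Since $\kappa_f\le1$ always, and $\kappa_f<\frac12$ outside $\mathcal A$,
$$P\sqsubseteq\sum_fv_f^4+\sigma ,$$
and the right side equals $1$ on the sphere. □

**Proof: (Of Theorem 1)** Apply Lemma 7 with $L$ the matrix whose columns are $m_I/a$. Let $M$ have columns $m_I$. By Lemma 9,
$$\|L-M\|^2\le\hat{\mathbf E}\mathbf 1_{\mathcal B}=o(1),\qquad \|M-l\|^2=\hat{\mathbf E}\sum_fm_{I,f}^2(1-\chi_f)\le c_0^2\eta+o(1).$$
So the projection equals $M+y+e$, with $\|e\|\le2c_0\sqrt\eta+o(1)$.

The matrix $\hat{\mathbf E}yy^\top$ is within $o(1)$ of the diagonal matrix with entries $\mathbf E(y_f^0)^2$. By (8), these entries are at most $R^2+9\sqrt\eta$. Take $q=y$, choose $N_0$ so that the $o(1)$ terms are at most $\eta$, and undo the scaling. □

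## 5 Recovering Oblique Axes

In this section we prove Theorem 3. The algorithm is in Figure 2.

> **UNMIX**
>
> 1. Build $\Theta$ with $\lambda=0$. On a second batch, find the positive definite $P$ of largest determinant with $\hat{\mathbf E}(\Theta(x)^\top P\,\Theta(x))^{r/2}\le1$. Put $y(x)=P^{1/2}\Theta(x)$.
> 2. Let $\mathcal M(Q)=\hat{\mathbf E}[(1+\omega\|y\|^{r-4})(y^\top Qy)^2]$, with $\omega$ as in Lemma 13. Start from the subspace $\mathbf R^n$. On any current subspace of dimension above one, maximize $\mathcal M$ over traceless symmetric $Q$ of unit Frobenius norm, and split the subspace at the widest gap in the spectrum of $Q$. Let $o_1,\dots,o_n$ be unit vectors on the final lines, and let $W$ have rows $o_f^\top P^{1/2}$.
> 3. For each $g$, draw a fresh batch with density proportional to $\langle o_g,y(x)\rangle^r$, by rejection sampling.
> 4. Repeat $O(b+\log N_0)$ times. For $f\ne g$, let $\hat F_{fg}$ be the mean of the middle third of the values $(Wx)_f/(Wx)_g$ in batch $g$. Set $\hat F_{ff}=0$, and replace $W$ by $(\mathrm{Id}-\hat F)W$.
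> 5. Rescale the rows of $W$ so that $W^{-1}$ has unit columns.

*Figure 2: Algorithm for a General Linear Map*

Constants may now depend on $r$. We call a quantity *small* if it is at most $C(n/w)^C(B/H)^c$. By increasing $C_r$, we can make every small quantity less than any fixed power of $w\varepsilon/n$.

Condition (1) implies $t_f\ge H\ge B$, so Lemma 5 applies. We use it with $\gamma=\varepsilon/4$. Once $K/N_0<p$, part 2 of that lemma forces $M_f\ge t_f$. Hence
$$\tau_f:=\|\xi_f\|_r\ge H .$$

### 5.1 Finding the Axes Approximately

**Lemma 12** *With probability $1-\varepsilon/4$, there are an orthogonal $O$ and numbers $c_f>0$, with $c_f^2\in[1/(2n^2),2]$, for which the following hold. Put $\theta_f=c_f\xi_f/\tau_f$.*

1. *$O^\top P^{1/2}A\,\mathrm{diag}(\tau_f)-\mathrm{diag}(c_f)$ is small.*
2. *$O^\top y-\theta$ is small in $L_r$.*
3. *The sample moments of $O^\top y$ of degree at most $r$ differ from the moments of $\theta$ by small amounts.*

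**Proof:** Step 1 is affine-equivariant, so we use the coordinates $u_f=S_f/(a\tau_f)$. Let $\zeta_f=\xi_f/\tau_f$. For a polynomially large $N_0$, part 1 of Lemma 5 gives $\|u_f-\zeta_f\|_r\le2B/H$. Part 3 shows that $|u_f|\le\mathrm{poly}(N_0)$. So, with a polynomially large second batch, the sample moments of $u$ up to degree $r$ are within $CB/H$ of the moments of $\zeta$.

Let $\varphi(P)=\mathbf E(\zeta^\top P\zeta)^{r/2}$, and let $\hat\varphi$ be its sample version with $u$ in place of $\zeta$. On positive semidefinite matrices, $\varphi$ is convex and invariant under changes of sign of the coordinates. Hence
$$\varphi(P)\ge\varphi(\mathrm{diag}\,P)\ge\max_fP_{ff}^{r/2}.$$
It follows that $|\hat\varphi-\varphi|\le s\varphi$ for a small $s$.

Let $P$ be the optimum in these coordinates, and put $c_f^2=P_{ff}$. Then $c_f^2\le2$. The matrix $\mathrm{Id}/(2n)$ is feasible by Minkowski's inequality. First-order optimality gives $\mathrm{tr}\,P^{-1}\le2n^2$, so $c_f^2\ge1/(2n^2)$.

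The matrix $\mathrm{diag}\,P/(1+3s)$ is also feasible. So the matrix $(P_{fg}/(c_fc_g))$ has trace $n$ and determinant at least $e^{-3ns}$. Its eigenvalues $x_k$ satisfy $\sum_k(x_k-1-\ln x_k)\le3ns$, so it is within $C\sqrt{ns}$ of the identity. This matrix is the Gram matrix of the normalized hidden axes after Step 1. Polar decomposition gives part 1, and the other parts follow. □

Define $a_{fg}=\mathbf E[(1+\omega\|\theta\|^{r-4})\theta_f^2\theta_g^2]$. The next lemma uses the fact that $\frac34>\frac23$.

**Lemma 13** *Let $K_0=n(2n)^{r/2}/w$, $\omega=(2n^2)^{-r/2}(25K_0)^{-2}$ and $\nu=\omega(2n^2)^{-r/2}$. Then $a_{ff}\ge\nu$, and $a_{fg}\le0.3\sqrt{a_{ff}a_{gg}}$ for $f\ne g$.*

**Proof:** Let $s_f=(\mathbf E\theta_f^4)^{1/2}\le2$. We have $a_{ff}\ge s_f^2$, and also $a_{ff}\ge\omega\mathbf E\theta_f^r\ge\nu$.

The radius bound gives $\mathbf E_i\theta_f^2\le2(B/H)^2+\frac12(\mathbf E_i\theta_f^4)^{1/2}$. By conditional independence,
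$$\mathbf E\theta_f^2\theta_g^2\le\tfrac14s_fs_g+C(B/H)^2\le0.26\sqrt{a_{ff}a_{gg}} .$$

For the other term, use $\|\theta\|^{r-4}\le n^{r/2}\sum_h\theta_h^{r-4}$. If $h\ne g$, then given the label, $\theta_h^{r-4}\theta_f^2$ is independent of $\theta_g$ and has mean at most $2^{r/2}/w$. So $\mathbf E\theta_h^{r-4}\theta_f^2\theta_g^2\le2^{r/2}s_g/w$. If $h=g$, exchange the roles of $f$ and $g$. This term is therefore at most
$$\omega K_0\max(s_f,s_g)\le\omega K_0\nu^{-1/2}\sqrt{a_{ff}a_{gg}}=0.04\sqrt{a_{ff}a_{gg}} .\qquad\square$$

**Lemma 14** *Up to order and signs, each $o_f$ is within a small distance of $O\mathbf e_f$.*

**Proof:** Take $O=\mathrm{Id}$. By Lemma 12 and symmetry, $\mathcal M$ is within a small $s$ of
$$\mathcal M^0(Q)=\sum_{f,g}a_{fg}Q_{ff}Q_{gg}+2\sum_{f\ne g}a_{fg}Q_{fg}^2 .$$

First consider a coordinate subspace $V$. On traceless matrices over $V$, the form $\mathcal M^0$ splits into a diagonal block and an off-diagonal block. Let $f\ne g$ maximize $a_{fg}$ within $V$. The off-diagonal block has top eigenvalue $2a_{fg}$. The diagonal matrix $(\mathbf e_f\mathbf e_f^\top-\mathbf e_g\mathbf e_g^\top)/\sqrt2$ has value
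$$\tfrac12(a_{ff}+a_{gg})-a_{fg}\ge2a_{fg}+\nu/10 .$$
So after a small perturbation $s'$ of the form, every top eigenvector $Q$ has off-diagonal part $O(s'/\nu)$.

As $Q$ is traceless with unit norm, its spectrum has a gap of at least $n^{-3/2}$. By the Davis–Kahan theorem, the two subspaces produced are within $O(n^{3/2}s'/\nu)$ of complementary coordinate subspaces of $V$.

Now suppose that the current subspace $\hat V$ is at a small distance $e$ from $V$, measured by the sine of the largest principal angle. There is an isometry $v\mapsto v+J_1v+J_2v$ from $V$ to $\hat V$, with $J_1v\perp V$, $\|J_1\|\le e$ and $\|J_2\|\le e^2$. Pull $\mathcal M$ back by this isometry. The terms linear in $J_1$ vanish in $\mathcal M^0$, since they have exactly one index outside $V$.

The new subspaces therefore have error at most $e+L(s+e^2)$, where $L\le C(n/w)^C$. We may assume $4n^2L^2s\le1$. By induction, the error at depth $k\le n$ is at most $2kLs$. □

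### 5.2 Removing the Remaining Error

Order the rows of $W$ as in Lemma 14. Write $WA=\Lambda(\mathrm{Id}+F)$, where $\Lambda$ is diagonal and $F_{ff}=0$. We measure the error in row $f$ by
$$e_f=\sum_g|F_{fg}|\tau_g .$$
Let $\kappa=(w\varepsilon/n)^C$ for a large absolute constant $C$. By Lemmas 12 and 14, we can take $C_r$ so large that, after Step 2,
$$B\le\kappa^4\tau_f\quad\text{and}\quad e_f\le\kappa^4\tau_f\qquad\text{for all }f.\tag{9}$$
This is not yet enough, because $\tau_f$ may be exponentially larger than $B$.

Let $\mathcal Q_g$ be the law of $(I,Z)$ reweighted by $(\xi_g/\tau_g)^r$. By Lemmas 12 and 14, batch $g$ is drawn from a law at small total variation distance from $\mathcal Q_g$. The acceptance probability is inverse polynomial, since $\|y\|\le\mathrm{poly}(N_0)$.

We use batches of size $\mathrm{poly}(n/\kappa)$, which does not depend on $H$ or $p$. So for large $C_r$, except with probability $\varepsilon/4$, we may treat them as drawn from the $\mathcal Q_g$. Sublevel sets of ratios of two linear functions have VC dimension $O(n)$. Except with probability $\varepsilon/4$, the sample distribution functions of all such ratios are therefore accurate to $\kappa$ simultaneously.

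**Lemma 15** *If (9) holds, one round of Step 4 replaces each $e_f$ by at most $\kappa_1(B+e_f)$, where $\kappa_1=Cn^3\kappa/w^2$. In particular, (9) continues to hold.*

**Proof:** Step 4 commutes with rescaling the rows, so take $\Lambda=\mathrm{Id}$. Under $\mathcal Q_g$, the coordinates of $Z$ are still independent and symmetric given the label. Those other than $Z_g$ keep their conditional laws. For $\kappa\le u\le\frac12$, Markov's inequality and part 2 of Lemma 5 give
$$\Pr[|Z_g|<u\tau_g]\le u,\qquad \Pr[|S_h|>\tau_h/u]\le3u/w\quad(h\ne g).\tag{10}$$

For $f\ne g$, direct calculation gives
$$\frac{(WX)_f}{(WX)_g}=F_{fg}+\frac{U}{Z_g+V},$$
where
$$U=S_f+\sum_{h\ne g}(F_{fh}-F_{fg}F_{gh})S_h,\qquad V=m_{I,g}+\sum_{h\ne g}F_{gh}S_h .$$
The variable $U/Z_g$ is symmetric, because $U$ does not involve $Z_g$.

We have $|S_f|\le2B$ with probability at least $\frac34$. Together with (10) for $u=w/(100n)$ and for $u=1/100$, this shows that with probability at least $0.7$,
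$$|U/Z_g|\le\Gamma:=\frac{Cn(B+e_f)}{w\tau_g}.$$
So the quantiles of $U/Z_g$ at levels between $0.2$ and $0.8$ lie in $[-\Gamma,\Gamma]$. By symmetry, their average over the levels in $[\frac13,\frac23]$ is zero.

By (9) and (10) with $u=\kappa$, we have $|V/Z_g|\le\kappa$ except with probability $O(n\kappa/w)$. Passing from $U/Z_g$ to the sampled values of $U/(Z_g+V)$ thus shifts the quantile levels by $O(n\kappa/w)$, and changes the values by a factor $1\pm2\kappa$. Hence $|\hat F_{fg}-F_{fg}|\le O(n\kappa/w)\Gamma$. Summing over $g$,
$$\sum_g|\hat F_{fg}-F_{fg}|\tau_g\le\tfrac14\kappa_1(B+e_f).$$

The new matrix is $\mathrm{Id}+(F-\hat F)-\hat FF$. By (9), row $f$ of $\hat FF$ has weighted sum at most
$$\sum_g|\hat F_{fg}|e_g\le\kappa^4\sum_g|\hat F_{fg}|\tau_g\le\tfrac14\kappa_1(B+e_f).$$
The new diagonal entry is therefore at least $\frac12$, and dividing the row by it gives the claim. □

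**Proof: (Of Theorem 3)** Initially, $e_f\le\tau_f\le M_f\le\sqrt{N_0}\,2^bB$. By Lemma 15, Step 4 ends with $e_f\le3\kappa_1B$. In particular, $|F_{fg}|\le3\kappa_1B/H$.

We have $W^{-1}=A(\mathrm{Id}+F)^{-1}\Lambda^{-1}$. The columns of $A(\mathrm{Id}+F)^{-1}$ have lengths in $[\frac12,2]$, so Step 5 makes $|\Lambda_{ff}|\in[\frac12,2]$.

The second bound in (10) holds for every $h$ under the original law. Use it with $u=\varepsilon w/(3n)$. With probability $1-\varepsilon$, every coordinate of $\Lambda FS$ is then at most $6\kappa_1B/u\le\varepsilon B$ in absolute value. □

## 6 Applications: Learning Mixtures

### 6.1 Clustering Under an Unknown Rotation

Theorem 1 needs the medians to lie near the origin. The algorithm in Figure 3 arranges this by subtracting independent samples.

> **CLIP-SVD**$(x_1,\dots,x_N)$
>
> 1. Repeat $k=\lceil4/(\eta\gamma)\rceil$ times: draw fresh samples $x_1',\dots,x_N'$, and run EMBED on the differences $x_t-x_t'$. Use $D=\rho\Delta$ and a pilot sample of fresh differences.
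> 2. Average the $k$ outputs, and let $\hat M$ be the best rank-$T$ approximation of the average.
> 3. Cluster the columns of $\hat M$ with a constant-factor approximation algorithm for $T$-means [KMN+04].

*Figure 3: Algorithm for an Unknown Rotation*

**Proof: (Of Theorem 2)** The differences form a mixture with the same hidden axes, indexed by pairs $(i,j)$. Its weights are at least $w^2$, its medians have norm at most $D$, and its $(1-2\eta)$-radius is at most $2R\le D$. Apply Theorem 1 to each run with failure probability $\gamma/(4k)$.

Let $M$ have columns $A(m_{I_t}-\sum_iw_im_i)$. The average of the $k$ subtracted medians differs from $\sum_iw_im_i$ by at most $D^2/k$ in mean square. By Markov's inequality and the triangle inequality, the averaged output is $M+q+e$, where $q$ and $e$ obey the bounds of Theorem 1 with a larger constant.

The matrix $M$ has rank at most $T$. Optimality of $\hat M$ gives
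$$\|\hat M-M\|^2\le2\langle\hat M-M,q+e\rangle\le2\|\hat M-M\|\big(\sqrt{2T}\,\|q\|_{\rm op}+\|e\|\big).$$
Let $\tilde M$ be the matrix of centers assigned in Step 3. Since $M$ has at most $T$ distinct columns,
$$\|\tilde M-M\|^2\le C\|\hat M-M\|^2\le CT(R^2+\sqrt\eta\,\rho^2\Delta^2)\le\delta\Delta^2/9 .$$

Call a sample *good* if its columns in $\tilde M$ and $M$ are within $\Delta/3$ of each other. All but a $\delta$ fraction of the samples are good. Good samples from different components receive different centers. With probability $1-\gamma/4$, each component has at least $wN/2>\delta N$ samples, and so has a good one. There are only $T$ centers, so the good samples of each component share a single center. □

### 6.2 Clustering Under an Unknown Linear Map

We use Theorem 2 of [CR08], which concerns the case $A=\mathrm{Id}$. It states that if the $\frac34$-radius is at most $R$ and (2) holds, then a polynomial-time algorithm clusters $s=\tilde O(n^{3/2}T/w)$ samples correctly with probability $1-\delta-1/n$.

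**Proof: (Of Theorem 4)** Take an even $r\ge\max(4,2\alpha)$ and $\varepsilon=\delta R/(4snB)$. Condition (1) holds with $t_f=H^2/(c_1R)$ and $p=c_1(R/t_f)^\alpha$, which is inverse polynomial. Let $W$ be the output of UNMIX.

Replace each sample $X$ by $WX+U$, where $U$ is independent and uniform on $[-R,R]^n$. Jointly with the label, this vector is within total variation distance $\varepsilon+n\varepsilon B/(2R)$ of $\Pi\Lambda S+U$. Over $s$ samples, these distances and the failure probability of UNMIX add up to at most $\delta$.

The vector $\Pi\Lambda S+U$ is a mixture of symmetric product distributions along the *standard* axes. Its $\frac34$-radius is at most $3R$, and
$$d_{3R}(\Pi\Lambda m_i,\Pi\Lambda m_j)\ge\tfrac12d_R(m_i,m_j).$$
The algorithm of [CR08] therefore applies to it. □
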